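\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bbm,cite,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\secref}[1]{Sec.~\ref{#1}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Decentralized Federated Learning via\\ Exact Over-the-Air Aggregation on\\ Unknown Reciprocal Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper presents ROTA, a Reciprocal Over-The-Air scheme that lets $N$ half-duplex devices of fixed power compute the sum of their vectors to any accuracy, with no prior knowledge of channels, pathlosses or neighbors. We assume noisy Rayleigh block-fading links whose coefficients are equal in the two directions within a frame. The pathlosses are arbitrary, provided that the links with average SNR of at least $0$\,dB form a connected graph, with independence number below a known bound $\alpha$. For a given area and radio range, $\alpha$ does not grow with $N$. With high probability, ROTA delivers the sum to all nodes in $\alpha$ frames per bit of accuracy, up to polylogarithmic factors, so that integer sums are recovered exactly. As a consequence, smooth and strongly-convex problems with condition number $\kappa$ are solved to accuracy $\epsilon$ in $\tilde{\mathcal O}(\alpha\sqrt\kappa\ln(1/\epsilon))$ frames, regardless of spectral gap and data heterogeneity. The guarantee for non-coherent over-the-air gradient descent is $\mathcal O(\epsilon^{-4})$ frames of the same length. For a fixed frame length, we prove two converses on exact summation, valid for all protocols. First, the factor $\alpha$ is necessary in the worst case, up to a logarithm. Second, if only the \emph{average} gains are reciprocal and the two directions fade independently, a fully connected network with equal gains needs $\Omega(\sqrt N)$ frames at any power, against $\mathcal O(\ln^4N)$ with reciprocal fading.
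\end{abstract}

\section{Introduction}\noindent
In \emph{decentralized federated learning}, $N$ devices cooperate, with no server, to solve
\begin{align}
\label{global}
\mathbf w^*=\argmin_{\mathbf w\in\mathbb R^d}\ F(\mathbf w)\triangleq\frac1N\sum_{i=1}^Nf_i(\mathbf w),\tag{P}
\end{align}
where the loss $f_i$ is available only at node $i$. Over a wireless medium, the hard part is to add up the local contributions. Taking turns on a shared channel costs time proportional to $N$, and so does sending orthogonal pilots to acquire channel state information (CSI).

Michelusi's \emph{Non-Coherent Over-the-Air Decentralized Gradient Descent} (NCOTA-DGD) \cite{ncota} avoids both costs. All nodes transmit within one short frame, information is carried by signal energy, and the unknown pathlosses serve as mixing weights. The price is accuracy. Fading perturbs every received energy by an amount comparable to its mean, at any power, and the stepsizes must be small enough to average this perturbation out. The resulting distance to $\mathbf w^*$ is $\mathcal O(K^{-1/4})$ after $K$ frames \cite{ncota,ncotaJ}. Its constant degrades with data heterogeneity and with the inverse spectral gap of the pathloss matrix.

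This raises a basic question: can a network that knows nothing about its channels aggregate \emph{exactly}, at fixed power, in a time that hardly grows with $N$? We show that the answer depends on a feature of the channel to which the analysis of \cite{ncota} is insensitive, namely the relation between the fading in the two directions of a link. Call a link \emph{strong} if its average SNR is at least $0$\,dB. Assume that the strong links connect the network, and let $\alpha$ bound the size of any set of nodes with no strong link among them. Under Rayleigh block fading, we prove the following.
\begin{enumerate}[leftmargin=0.2in]
\item If the two directions have the same coefficient during a frame, our \emph{Reciprocal Over-The-Air} (ROTA) scheme computes sums in $\alpha$ frames per bit of accuracy, up to polylogarithmic factors (Theorem~\ref{Tmain}). Smooth, strongly-convex instances of \eqref{global} are then solved at the centralized accelerated rate, with the same overhead (Corollary~\ref{corol}).
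\item For a fixed frame length, the dependence on $\alpha$ is optimal in the worst case, up to such factors (Theorem~\ref{Tconv}a).
\item If the two directions fade independently, exact summation may take $\Omega(\sqrt N)$ frames of fixed length, even with $\alpha=1$ and arbitrarily large power (Theorem~\ref{Tconv}b).
\end{enumerate}

Pilot contamination is one of the reasons given in \cite{ncota} for avoiding CSI. ROTA creates it on purpose: half of the nodes send the \emph{same} pilot, and thereby act as one distributed receiver. Each of the other nodes learns a single coefficient, the sum of its channels to this receiver, and uses it to hand over its data. The data arrives in unknown and possibly very large pieces, but reciprocity preserves their total, and reduction modulo one keeps them bounded. Adding devices adds noise sources, but it strengthens the common pilot in the same proportion. The ratio of the two effects is controlled by $\alpha$.

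Energy-based aggregation has been extended to general fading \cite{ncotaJ}, external interference \cite{robust} and average consensus \cite{yang,deng}. These schemes suppress errors by small or diminishing stepsizes; see \cite{tutorial} for a survey. The closest work to ours is that of Charalambous, Chen and Hadjicostis \cite{ratio}. They observe that, under reciprocity, normalizing by the response to a common pilot conserves the network sum, and we build on this identity. They prove asymptotic consensus for positive real coefficients and no noise, and leave noisy, non-coherent channels open. Differently from \cite{ratio}: 1) we treat complex fading, noisy pilots and a power constraint; 2) we concentrate the sum on ever fewer nodes rather than mixing it, which removes the spectral gap; 3) we give finite-time bounds and converses. Channel inversion toward a \emph{single} receiver by means of reciprocity appears in \cite{compair}. At fixed SNR, its $N$ estimation errors add up, and Theorem~\ref{Tconv}a shows that this cannot be avoided on a star. The fast aggregation schemes of \cite{nokleby,halldorsson} exploit node positions and a geometric pathloss law, neither of which we use.

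We also borrow several classical tools: modular arithmetic for computation over channels \cite{nazer}, quantizers of shrinking range for gradient methods \cite{lin}, flooding by energy detection \cite{ghaffari}, and superimposed codes \cite{kautz}. The merging procedure of \secref{collect} adapts random-mate contraction \cite{miller} and the random-pivot, random-radius partitions of \cite{ckr,fineman,pachocki}.

\secref{sysmo} gives the model and the scheme, and \secref{analysis} states the guarantees and converses. \secref{example} evaluates $\alpha$ for a concrete deployment, and \secref{conclu} concludes. All proofs are in the Appendix.

\emph{Notation}: $\Vert\cdot\Vert$ and $\Vert\cdot\Vert_\infty$ are the Euclidean and maximum norms, and $[\mathbf a]_m$ is the $m$th entry of $\mathbf a$. We write $\langle\mathbf a\rangle$ for the entrywise reduction of $\mathbf a$ modulo one into $[-\frac12,\frac12)$. $\KL$ and $\TV$ denote relative entropy and total variation. Each occurrence of $C$ stands for a sufficiently large absolute constant, and numbers of frames or repetitions are rounded up.

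\section{System Model and ROTA}
\label{sysmo}
As in \cite{ncota}, time is divided into synchronized frames of two slots, with $M\geq2$ samples per slot ($M=d+1$ in \cite{ncota}). At the start of a frame, each node selects one slot in which to transmit, and it listens in the other. It may transmit zero. If it listens first, its signal may depend on what it has just received. Node $i$ observes
\begin{align}
\label{rx}
\mathbf y_i=\sum_jh_{i,j}\mathbf x_j+\mathbf n_i,\qquad\Vert\mathbf x_j\Vert^2\leq M,
\end{align}
where the sum runs over the nodes transmitting in that slot and $\mathbf n_i\sim\CN(\mathbf 0,\mathbf I_M)$ is independent noise. The coefficients $h_{i,j}\sim\CN(0,\Lambda_{i,j})$ are constant over a frame, and independent across frames and unordered pairs $\{i,j\}$. With this normalization, $\Lambda_{i,j}=\Lambda_{j,i}$ is the average SNR of the link; we set $\Lambda_{i,i}=0$. The fading is \emph{reciprocal} if $h_{i,j}=h_{j,i}$, which we assume in this section.

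Let $\mathcal G$ be the graph of strong links, those with $\Lambda_{i,j}\geq1$. The nodes know $N$, a bound $\alpha\leq N$ on the independence number of $\mathcal G$, and a bound $D\leq2\alpha$ on its diameter. The choice $D=2\alpha$ is valid for any connected $\mathcal G$, since alternate nodes of a shortest path are independent. Weak links are not neglected: all of them contribute to \eqref{rx}. For a set of nodes $\mathcal U$, let
$$S_i(\mathcal U)\triangleq\sum_{j\in\mathcal U}\Lambda_{i,j}.$$

The core of ROTA is a \emph{modular sum}. Node $i$ starts with a register $\mathbf m_i\in\mathbb R^M$, and all nodes must output the same $\hat{\mathbf z}$, with
\begin{align}
\label{modsum}
\Big\Vert\Big\langle\hat{\mathbf z}-\sum_i\mathbf m_i\Big\rangle\Big\Vert_\infty\leq\frac1{16}.
\end{align}
A node is a \emph{holder} until it has passed on its register and \emph{retired}; retired nodes still act as relays. Secs.~\ref{tests}--\ref{collect} construct the modular sum, and \secref{update} uses it to solve \eqref{global}. The logarithmic reliability parameter $\ell$ is set in Theorem~\ref{Tmain}.

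\subsection{Energy tests and flooding}
\label{tests}
Let $\theta\geq\frac12$ and $0<\beta\leq\frac12$. A \emph{$(\theta,\beta)$-test} of a set $\mathcal U$ lasts $C\ell/\beta^2$ frames. In each frame, every node picks its slot uniformly at random, and the nodes of $\mathcal U$ send the sample $1$. Node $i$ averages $2(|y_i|^2-1)$ over the frames, which gives an unbiased energy estimate $\hat S_i$ of $S_i(\mathcal U)$, as in \cite{ncotaJ}. It \emph{passes} if $\hat S_i\geq(1-\beta/2)\theta$. A test occupies one sample per slot, so $M$ sets can be tested in parallel.

A \emph{flood} is a sequence of tests, after each of which the nodes that pass join $\mathcal U$. A \emph{global flood} consists of $D$ tests with $(\theta,\beta)=(1,\frac12)$. It tells every node whether $\mathcal U$ was non-empty, and hence lets any one node announce a bit. Every node draws a random identifier of $C\ell$ bits. The largest identifier in a set is then found bit by bit with $\mathcal O(\ell)$ global floods.

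\subsection{Reciprocal over-the-air hand-over}
\label{handover}
Let $\mathcal U$ and $\mathcal V$ be disjoint sets with $S_i(\mathcal U)\geq\gamma\geq1$ for all $i\in\mathcal V$. We wish to move the registers of $\mathcal V$ into those of $\mathcal U$. Consider first one frame, in which $i\in\mathcal V$ has an input $\mathbf u_i\in[-1,1]^M$.

In the first slot, all of $\mathcal U$ send the all-ones vector. The first two samples received by $i\in\mathcal V$ are
$$\hat g_i=g_i+n_i,\qquad\hat g_i'=g_i+n_i',\qquad g_i\triangleq\sum_{j\in\mathcal U}h_{i,j}.$$
In the second slot, node $i$ sends $\psi_i\mathbf u_i$, where
$$\psi_i=\frac{\sqrt\gamma}{\hat g_i}\,\mathbbm 1[|\hat g_i|^2\geq\gamma].$$
This meets the power constraint, since $|\psi_i|\leq1$. Node $j\in\mathcal U$ records the \emph{credit} $\re(\mathbf y_j)/\sqrt\gamma$. Node $i\in\mathcal V$ records the \emph{debit} $\xi_i\mathbf u_i$, where $\xi_i\triangleq\re(\psi_i\hat g_i')/\sqrt\gamma$. Reciprocity gives $\sum_{j\in\mathcal U}h_{j,i}=g_i$, so the total credit minus the total debit is
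\begin{align}
\label{ledger}
\frac1{\sqrt\gamma}\re\Big(\sum_{j\in\mathcal U}\mathbf n_j-\sum_{i\in\mathcal V}\psi_in_i'\mathbf u_i\Big).
\end{align}

A \emph{hand-over} first sets $\mathbf m_i\leftarrow\langle\mathbf m_i\rangle$, and then runs passes $c=0,1,\dots$ for as long as $(7/8)^c>1/(64N)$. Pass $c$ repeats the above frame
$$T_c=(7/8)^cT+C\ell\ \text{ times},\qquad T\triangleq C\alpha\ell^2,$$
with the fixed inputs $\mathbf u_i=(8/7)^c\mathbf m_i$, clipped to $[-1,1]^M$. At the end of the pass, each node adds its average credit to its register, or subtracts its average debit, multiplied by $(7/8)^c$. After the last pass, the nodes of $\mathcal V$ discard what is left and retire.

Two features of \eqref{ledger} deserve comment.
\begin{enumerate}[leftmargin=0.2in]
\item The channel terms cancel exactly. A very strong link may produce a very large credit, but this affects neither the total nor, after reduction modulo one, the power used later.
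\item The two pilots have different roles. The first sets the transmitted signal, and the second measures what was delivered. Because $\psi_i$ is independent of $n_i'$, the error \eqref{ledger} has zero mean and can be reduced by repetition.
\end{enumerate}

\subsection{Thinning the set of holders}
\label{thinning}
For $n=N,\frac78N,(\frac78)^2N,\dots$, and for as long as $n\geq C\alpha\ell$, the network runs the following round with $\gamma=n/(64\alpha)$. Each holder joins $\mathcal U$ with probability $\frac12$. The other holders that pass a $(2\gamma,\frac12)$-test of $\mathcal U$ form $\mathcal V$. Then $\mathcal V$ hands over to $\mathcal U$.

This leaves $\mathcal O(\alpha\ell)$ holders. They reduce their registers modulo one and round them to multiples of $2^{-\lceil\log_2(64N)\rceil}$. From here on, all communication is digital.

\subsection{Collecting the remaining registers}
\label{collect}
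The simplest method is \emph{polling}. The holder with the largest identifier is found, announces its register through $\mathcal O(\ell)$ global floods, and retires. This is repeated $\mathcal O(\alpha\ell)$ times, and every node adds up the announced values to form $\hat{\mathbf z}$.

Polling pays the diameter once per holder. \emph{Merging} avoids this by combining nearby holders through short floods. The obstacle is that floods are not symmetric: many weak links may jointly carry a message from $u$ to $v$ when there is no short way back. A holder must therefore search, among the many holders it hears, for one that also hears it.

First, the node with the largest identifier becomes the \emph{leader}. It draws all common random choices and announces them by global floods. Let $n\geq2$ be a power of two that bounds the number of holders, and set
\begin{gather*}
r=4\lceil4\alpha/n\rceil,\quad\tau=\lceil\log_2(4N)\rceil,\quad J=\lceil4\tau\ln N\rceil,\\
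A=3J\tau+2,\qquad\theta_a=1-\frac a{2A}\quad(1\leq a\leq A).
\end{gather*}
For $a<A$, a \emph{level-$a$ flood} consists of $ar$ tests with $(\theta,\beta)=(\theta_a,\frac1{2A})$.

A \emph{level-$a$ broadcast} carries up to $n$ messages of $W=\mathcal O(\ell)$ bits, each containing its sender's identifier. The leader draws $Q=W+C\ell$ fresh maps $\phi_q:\{0,1\}^W\to\{1,\dots,2n\}$ independently from a pairwise independent family, using $\mathcal O(\ell)$ bits for each. For each pair $(q,x)$, a level-$a$ flood is started by the nodes that have a message $\omega$ with $\phi_q(\omega)=x$. A node \emph{accepts} a string $\omega$ if it is reached by the flood $(q,\phi_q(\omega))$ for every $q$.

In a \emph{merging step}, all holders start out \emph{searching}, with the same label. For $t=1,\dots,\tau$, the leader draws $j_t$ uniformly from $\{1,\dots,J\}$ and sets $a_t=3J(\tau-t)+3j_t$. The searching holders then proceed as follows.
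\begin{enumerate}[leftmargin=0.2in]
\item They broadcast their labels at level $a_t$. We say that $v$ \emph{hears} $u$ if it accepts $u$'s message; every holder hears itself. The other broadcasts of this iteration use level $a_t+1$.
\item They broadcast fresh random priorities of $C\ell$ bits. The \emph{pivot} of $v$ is the holder of highest priority among those that $v$ hears and that share its label.
\item They broadcast their pivots. Each pivot acknowledges the holders that chose it and that it hears. An acknowledged holder stops searching, and its pivot becomes its \emph{partner}, unless it is its own pivot. The others take their pivot's identifier as their new label.
\end{enumerate}
Finally, at level $A-1$, every holder broadcasts a fair coin. A holder with tails whose partner has heads sends its register to the partner and retires, and the partner adds it to its own, modulo one. The $M$ entries travel in $M$ parallel broadcasts.

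After $C\ell$ merging steps, $n$ is halved. When $n=1$, the last holder announces its register $\hat{\mathbf z}$ by global floods.

\subsection{Refinement and local optimization state update}
\label{update}
Suppose that the nodes want $\mathbf s=\sum_i\mathbf v_i$, and share an estimate $\hat{\mathbf s}$ (initially $\mathbf 0$) with $\Vert\hat{\mathbf s}-\mathbf s\Vert_\infty\leq\Gamma$. They compute the modular sum $\hat{\mathbf z}$ of $\mathbf m_i=\mathbf v_i/(4\Gamma)$ and set
\begin{align}
\label{refine}
\hat{\mathbf s}\leftarrow\hat{\mathbf s}+4\Gamma\Big\langle\hat{\mathbf z}-\frac{\hat{\mathbf s}}{4\Gamma}\Big\rangle,\qquad\Gamma\leftarrow\Gamma/4.
\end{align}
ROTA consists of repeating \eqref{refine}. Only the \emph{sum} has to be bounded; the individual $\mathbf v_i$ are arbitrary.

To solve \eqref{global}, let $\mu,L,R$ be as in Assumption~\ref{Aobj} below, $\kappa=L/\mu$, $\nu=\kappa^{-1/2}$ and $\varrho_k=\sqrt LR(1-\nu/4)^k$. Starting from $\mathbf w_0=\tilde{\mathbf w}_0=\mathbf 0$, every node runs Nesterov's method \cite{nesterov}:
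\begin{align}
\nonumber
\bar{\mathbf w}_k&=(\mathbf w_k+\nu\tilde{\mathbf w}_k)/(1+\nu),\\
\label{agd}
\mathbf w_{k+1}&=\bar{\mathbf w}_k-\hat{\mathbf s}_k/L,\\
\nonumber
\tilde{\mathbf w}_{k+1}&=(1-\nu)\tilde{\mathbf w}_k+\nu(\bar{\mathbf w}_k-\hat{\mathbf s}_k/\mu).
\end{align}
Here, $\hat{\mathbf s}_k$ is the ROTA estimate of the sum of $\mathbf v_i=\nabla f_i(\bar{\mathbf w}_k)/N$, with initial range $\Gamma=L\sqrt{2/\mu}\,\varrho_k$ and $B=\lceil\log_2(6\kappa\sqrt d)\rceil$ bits of accuracy.

\section{Convergence Analysis}
\label{analysis}
We make the following assumptions on the network.
\begin{assumption}
\label{Arec}
The fading is reciprocal: $h_{i,j}=h_{j,i}$ in every frame.
\end{assumption}
\begin{assumption}
\label{Agraph}
$\mathcal G$ is connected, with independence number at most $\alpha$ and diameter at most $D$.
\end{assumption}
Assumption~\ref{Arec} is stronger than the average reciprocity used in \cite{ncota}. It holds for propagation on a common band, but it requires calibrated transceivers with a common phase reference \cite{compair,larsson}. We do not account for the cost of this calibration. Assumption~\ref{Agraph} places no upper bound on the gains, so any near-far disparity is allowed.

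\begin{theorem}
\label{Tmain}
Under Assumptions~\ref{Arec} and \ref{Agraph}, let node $i$ have $\mathbf v_i\in\mathbb R^M$, with $\Vert\sum_i\mathbf v_i\Vert_\infty\leq\Gamma$ for a known $\Gamma$. Let $B\geq1$, $0<\delta\leq\frac13$ and $\ell=\ln(NMB/\delta)$. With probability at least $1-\delta$, ROTA gives all nodes the same $\hat{\mathbf s}$, with $\Vert\hat{\mathbf s}-\sum_i\mathbf v_i\Vert_\infty\leq2^{-B}\Gamma$, in
\begin{align}
\label{main}
\mathcal O\big(\alpha B\min\{D\ell^3,\ \ell^{14}\}\big)\ \text{frames}.
\end{align}
The implied constant is absolute.
\end{theorem}

The two terms of the minimum correspond to polling and merging. For integer inputs, $B=\lceil\log_2\Gamma\rceil+2$ with $\Gamma\geq1$ gives the exact sum after rounding. In particular, consider \emph{counting}: each node has one bit, and all must learn the number of ones. If all links are strong, then $\alpha=D=1$, and counting takes $\mathcal O(\ln^4N)$ frames for fixed $M$ and $\delta$.

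For \eqref{global}, we need conditions on the global loss alone.
\begin{assumption}
\label{Aobj}
The $f_i$ are differentiable, $F$ is $\mu$-strongly convex and $L$-smooth, and $\Vert\mathbf w^*\Vert\leq R$, with $\mu,L,R$ known.
\end{assumption}
\begin{corollary}
\label{corol}
Under Assumptions~\ref{Arec}--\ref{Aobj}, let $M=d+1$, $0<\epsilon\leq R$ and $0<\delta\leq\frac13$. With probability at least $1-\delta$, the updates \eqref{agd} give all nodes the same $\mathbf w$, with $\Vert\mathbf w-\mathbf w^*\Vert\leq\epsilon$, in
$$\mathcal O\Big(\alpha\sqrt\kappa\,\ln\frac{2\kappa R}\epsilon\cdot\ln(2\kappa d)\min\{D\ell^3,\ \ell^{14}\}\Big)$$
frames, where $\ell=\mathcal O\big(\ln(Nd\kappa\ln(3R/\epsilon)/\delta)\big)$.
\end{corollary}

Convergence is thus linear, up to powers of $\ln\ln(1/\epsilon)$. The frames and the power constraint are those of \cite{ncota}, whose bound requires order $\epsilon^{-4}$ frames. Neither the spectral gap nor the heterogeneity $\max_i\Vert\nabla f_i(\mathbf w^*)\Vert$ appears.

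It remains to ask whether the factor $\alpha$ and Assumption~\ref{Arec} are needed. The next result covers every protocol in the model \eqref{rx}. The protocol may be adaptive and nonlinear, and it may use identifiers, common randomness and all the $\Lambda_{i,j}$.

\begin{theorem}
\label{Tconv}
Consider a $K$-frame counting protocol that succeeds with probability at least $\frac23$ on every input.

\emph{(a)} Let $2\leq\alpha\leq N$ and $s\geq1$. There is a network with $\Lambda_{i,j}\in\{0,s\}$ that satisfies Assumptions~\ref{Arec} and \ref{Agraph} with $D=2$, on which
$$K\geq\frac{\alpha-1}{400\,sM^2(1+\ln\alpha)}.$$

\emph{(b)} Let $\Lambda_{i,j}=s$ for all $i\neq j$, with any $s>0$, and let $h_{i,j}$ and $h_{j,i}$ be independent. Then
$$K\geq\frac{N-1}{400\,M\sqrt N}.$$

The same bounds hold for solving \eqref{global}, with $\mu=L=R=1$, to a distance below $1/(2N)$ with probability at least $\frac23$.
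\end{theorem}

For fixed $M$, Theorem~\ref{Tmain} and part (a) with $s=1$ determine the worst-case latency of counting under Assumptions~\ref{Arec} and \ref{Agraph}: it is $\alpha$, up to factors polylogarithmic in $N$. Part (b) shows that two networks with identical statistics on every directed link can have latencies $\mathcal O(\ln^4N)$ and $\Omega(\sqrt N)$. Hence no method that relies only on average reciprocity can achieve \eqref{main}.

\section{Numerical Example}
\label{example}
Let the nodes lie in a disc of radius $R_0$, and let all links of length at most $r_0$ be strong. Discs of radius $r_0/2$ around independent nodes are disjoint, so the independence number is at most $(1+2R_0/r_0)^2$.

The deployment of \cite{ncota} has $R_0=3$\,km, transmit power $5$\,dBm, noise density $-169$\,dBm/Hz over $1$\,MHz, and free-space propagation at $3$\,GHz. A link is then strong up to a pathloss of $114$\,dB, which gives $r_0\approx3.99$\,km with isotropic antennas. Thus $\alpha=6$ is valid for every number and placement of nodes. Whenever $\mathcal G$ is connected, each bit of accuracy costs $\mathcal O(\ell^3)$ frames.

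This is a statement about scaling. We have not optimized constants or logarithms and report no simulations, so we do not claim a gain over NCOTA-DGD at $N=200$ and moderate accuracy.

\section{Conclusions}
\label{conclu}
Under reciprocal Rayleigh block fading, a connected network can aggregate exactly, at fixed power and with no prior channel knowledge. Its latency is bounded by the independence number of its strong links, up to polylogarithmic factors, and this is tight in the worst case for a fixed frame length. Accelerated gradient descent carries over with the same overhead. With average reciprocity alone, no such result is possible. Open problems include the sharp dependence on the frame length and the amount of calibration error that can be tolerated.

\appendix

We say that an event holds \emph{w.h.p.} if, given the past, it fails with probability at most $e^{-c_0\ell}$, where $c_0$ can be made as large as needed by enlarging the constants $C$. The number of such events in an execution is bounded by a fixed polynomial in $N,M,B,\ell$ and these constants. Hence they all hold with probability at least $1-\delta$. We may therefore analyze an idealized execution in which every failure is corrected when it occurs. In particular, identifiers are distinct, and priorities induce uniformly random orders. The lemmas are stated and proved at the end of the Appendix.

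\begin{proof}[Proof of Theorem~\ref{Tmain}]
Consider one modular sum. By Lemma~\ref{Lthin}, a thinning round with parameter $n$ starts with at most $n$ holders, so $(|\mathcal U|+|\mathcal V|)/\gamma\leq64\alpha$. By Lemma~\ref{Ltest}, every $i\in\mathcal V$ has $S_i(\mathcal U)>\gamma\geq1$, so Lemma~\ref{Lhand} applies.

Modulo one, the total of the registers changes in three ways only. First, the errors \eqref{ledger} accumulate over $\mathcal O(\ln N)$ rounds. By Lemma~\ref{Lhand}, their sum is sub-Gaussian in each coordinate, with variance proxy
$$\mathcal O(\ln N)\cdot\frac{256\alpha}T=\mathcal O\Big(\frac1{C\ell}\Big).$$
Its magnitude is thus at most $\frac1{32}$ w.h.p. Second, each node discards at most $1/(64N)$ when it retires. Third, rounding costs at most $1/(64N)$ per holder. The total change is at most $\frac1{32}+\frac1{64}+\frac1{64}=\frac1{16}$.

By Lemma~\ref{Ltest}, each step of a global flood reaches all $\mathcal G$-neighbors of the current set, and a flood from the empty set reaches nobody. Polling is therefore error-free. So is merging, by Lemma~\ref{Lmerge}. This proves \eqref{modsum}.

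A thinning round takes $\mathcal O(T+\ell\ln N)$ frames, so thinning takes $\mathcal O(\alpha\ell^3)$ in all. Polling uses $\mathcal O(\alpha\ell^2)$ global floods of $\mathcal O(D\ell)$ frames each. Merging takes $\mathcal O(\alpha\ell^{14})$ frames by Lemma~\ref{Lmerge}. The nodes use the shorter of the two.

Finally, the entries of $(\mathbf s-\hat{\mathbf s})/(4\Gamma)$ lie in $[-\frac14,\frac14]$. Since $\frac14+\frac1{16}<\frac12$, it follows from \eqref{modsum} that $\langle\hat{\mathbf z}-\hat{\mathbf s}/(4\Gamma)\rangle$ is within $\frac1{16}$ of this vector in every entry. So \eqref{refine} reduces the error to at most $\Gamma/4$, and $\lceil B/2\rceil$ modular sums suffice.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corol}]
We use the standard Lyapunov function (see \cite{bansal})
$$\Psi_k=F(\mathbf w_k)-F(\mathbf w^*)+\tfrac\mu2\Vert\tilde{\mathbf w}_k-\mathbf w^*\Vert^2.$$
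Suppose first that $\hat{\mathbf s}_k$ equals $\mathbf s\triangleq\nabla F(\bar{\mathbf w}_k)$, and let $\mathbf p=(1-\nu)\tilde{\mathbf w}_k+\nu\bar{\mathbf w}_k-\mathbf w^*$. Smoothness and $\nu^2=\mu/L$ give
\begin{align*}
F(\mathbf w_{k+1})&\leq F(\bar{\mathbf w}_k)-\Vert\mathbf s\Vert^2/(2L),\\
\tfrac\mu2\Vert\tilde{\mathbf w}_{k+1}-\mathbf w^*\Vert^2&=\tfrac\mu2\Vert\mathbf p\Vert^2-\nu\mathbf s^\top\mathbf p+\Vert\mathbf s\Vert^2/(2L).
\end{align*}
Since $-\nu\mathbf p=\nu(\mathbf w^*-\bar{\mathbf w}_k)+(1-\nu)(\mathbf w_k-\bar{\mathbf w}_k)$, strong convexity yields
\begin{align*}
-\nu\mathbf s^\top\mathbf p\leq{}&\nu F(\mathbf w^*)+(1-\nu)F(\mathbf w_k)-F(\bar{\mathbf w}_k)\\
&-\tfrac{\nu\mu}2\Vert\bar{\mathbf w}_k-\mathbf w^*\Vert^2.
\end{align*}
Moreover, $\Vert\mathbf p\Vert^2\leq(1-\nu)\Vert\tilde{\mathbf w}_k-\mathbf w^*\Vert^2+\nu\Vert\bar{\mathbf w}_k-\mathbf w^*\Vert^2$. Adding these relations gives $\Psi_{k+1}\leq(1-\nu)\Psi_k$.

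An error $\mathbf e=\hat{\mathbf s}_k-\mathbf s$ moves $\mathbf w_{k+1}$ by $\Vert\mathbf e\Vert/L$ and $\tilde{\mathbf w}_{k+1}$ by $\Vert\mathbf e\Vert/\sqrt{\mu L}$. The function $\sqrt{F-F(\mathbf w^*)}$ is $\sqrt{L/2}$-Lipschitz, because $\Vert\nabla F\Vert^2\leq2L(F-F(\mathbf w^*))$. Hence
$$\sqrt{\Psi_{k+1}}\leq(1-\nu/2)\sqrt{\Psi_k}+\Vert\mathbf e\Vert/\sqrt L.$$

We show by induction that $\sqrt{\Psi_k}\leq\varrho_k$. This holds for $k=0$, as $\Psi_0\leq LR^2$. If it holds for $k$, then $\mathbf w_k$, $\tilde{\mathbf w}_k$ and hence $\bar{\mathbf w}_k$ are within $\sqrt{2/\mu}\,\varrho_k$ of $\mathbf w^*$, so $\Vert\mathbf s\Vert_\infty\leq\Gamma$. Theorem~\ref{Tmain} then gives $\Vert\mathbf e\Vert\leq\sqrt d\,2^{-B}\Gamma\leq\sqrt\mu\,\varrho_k/4$, and $\sqrt{\Psi_{k+1}}\leq\varrho_{k+1}$ follows.

Thus $\Vert\mathbf w_k-\mathbf w^*\Vert\leq\sqrt{2\kappa}Re^{-\nu k/4}$, which is at most $\epsilon$ for $k=\lceil4\sqrt\kappa\ln(\sqrt{2\kappa}R/\epsilon)\rceil$. It remains to apply Theorem~\ref{Tmain} with failure probability $\delta/k$ in each iteration.
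\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tconv}]
Give independent uniform bits $b_1,\dots,b_n$ to nodes $1,\dots,n$, and the input zero to all other nodes, one of which we call node $0$. We construct a public \emph{record} that contains all the randomness of the protocol and determines all received signals. The signal of node $j$ is then a function of $b_j$ and the past record, and the output of node $0$ is a function of the record. If two inputs differing in one bit give records at total variation below $\frac13$, the protocol cannot succeed with probability $\frac23$ on both. The same applies to \eqref{global} with $f_j(\mathbf w)=\frac12\Vert\mathbf w-b_j\mathbf e_1\Vert^2$ ($\mathbf e_1$ a unit vector, and $b_j=0$ at the other nodes), since the two minimizers are $1/N$ apart. We obtain such inputs from Lemma~\ref{Lhide}.

Both parts use the following computation. Let $q$ be the law $\CN(\sum_j\hat h_j\mathbf x_j,\boldsymbol\Sigma)$, with $\boldsymbol\Sigma=\mathbf I_M+\sigma^2\sum_j\mathbf x_j\mathbf x_j^{\mathrm H}$. Let $q^{-j}$ be the same law with $\mathbf x_j$ set to zero. Define $\lambda_j=\sigma^2\mathbf x_j^{\mathrm H}\boldsymbol\Sigma^{-1}\mathbf x_j$, so that
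$$\textstyle\sum_j\lambda_j=\mathrm{tr}(\mathbf I_M-\boldsymbol\Sigma^{-1})\leq M.$$
By the Sherman--Morrison formula, the same quadratic form under the covariance of $q^{-j}$ is $u=\lambda_j/(1-\lambda_j)$. If $\lambda_j\leq\frac12$, then $u\leq2\lambda_j$ and
\begin{align}
\nonumber
\KL(q\Vert q^{-j})&=u-\ln(1+u)+u|\hat h_j|^2/\sigma^2\\
\label{kl}
&\leq2\lambda_j^2+2\lambda_j|\hat h_j|^2/\sigma^2.
\end{align}

(a) Attach $n=\alpha-1$ leaves to node $0$, and let node $0$ and the remaining $N-\alpha$ nodes form a clique. These links have gain $s$, and all others have gain $0$. The independence number is at most $\alpha$, and the diameter is at most $2$.

At the start of a frame, add to the record the fading within the clique and the noise at the clique nodes other than $0$. For each leaf, also add $\tilde h_j=h_{0,j}+e_j$, with independent $e_j\sim\CN(0,1/M)$. If node $0$ sends $\mathbf x_0$ in a slot (possibly zero), generate the output of leaf $j$ in that slot as $\tilde h_j\mathbf x_0+\mathbf n_j'$, with fresh $\mathbf n_j'\sim\CN(\mathbf 0,\mathbf I_M-\mathbf x_0\mathbf x_0^{\mathrm H}/M)$. Record it whether or not the leaf listens. Node $0$ transmits once per frame, so $e_j$ is used at most once, and $e_j\mathbf x_0+\mathbf n_j'$ is white noise independent of the fading and of everything the nodes have seen. This reproduces \eqref{rx}. Given the past record, none of these steps depends on the bits.

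The only other step in the frame is the reception at node $0$, from which we subtract the known contribution of the clique. Given the record, the $h_{0,j}$ are independent $\CN(\hat h_j,\sigma^2)$, where $\hat h_j=\mathbb E[h_{0,j}|\tilde h_j]$ and $\sigma^2=s/(1+sM)$. The observation thus has law $q$. By \eqref{kl}, the cost $c_j=2\lambda_j(1+|\hat h_j|^2/\sigma^2)$ satisfies the condition of Lemma~\ref{Lhide}. The variables $|\hat h_j|^2/\sigma^2$ are i.i.d.\ exponential with mean $sM$, so their maximum has mean at most $sM(1+\ln n)$. Hence $\mathbb E\sum_jc_j\leq4sM^2(1+\ln\alpha)$ per frame, and Lemma~\ref{Lhide} forces $4sM^2(1+\ln\alpha)K>n/100$.

(b) Let $n=N-1$. In each slot, record $\sum_jh_{i,j}\mathbf x_j+\mathbf n_i$ for \emph{every} $i$, using fresh noise and independent dummy coefficients $h_{i,i}\sim\CN(0,s)$. For a listening node, this is its true observation. Each node transmits in one slot only, so the two slots involve disjoint sets of independent coefficients. Given the bits and the past, a slot therefore yields $N$ independent samples of $q$, with $\hat h_j=0$ and $\sigma^2=s$.

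Let $c_j=2\sqrt N\lambda_j$. If $c_j\leq1$, then by \eqref{kl} the relative entropy of the $N$ samples is at most $2N\lambda_j^2\leq c_j$. Also, $\sum_jc_j\leq2M\sqrt N$ per slot. Lemma~\ref{Lhide} forces $4M\sqrt NK>n/100$.
\end{proof}

\begin{lemma}
\label{Ltest}
In a $(\theta,\beta)$-test, w.h.p.\ node $i$ passes if $S_i(\mathcal U)\geq\theta$, and does not pass if $S_i(\mathcal U)\leq(1-\beta)\theta$.
\end{lemma}
\begin{proof}
Write $S=S_i(\mathcal U)$. Given the slot choices, $|y_i|^2$ is exponential with mean at most $1+S$, and its unconditional mean is $1+S/2$. Frames are independent, so Bernstein's inequality gives $|\hat S_i-S|\leq\beta(1+S)/12$ w.h.p. Both $S\pm\beta(1+S)/12$ increase with $S$, and $1+\theta\leq3\theta$. Hence $\hat S_i\geq(1-\beta/4)\theta$ in the first case, and $\hat S_i\leq(1-3\beta/4)\theta$ in the second.
\end{proof}

\begin{lemma}
\label{Lhand}
Consider a hand-over with $S_i(\mathcal U)\geq\gamma\geq1$ for all $i\in\mathcal V$. W.h.p., every discarded register has $\Vert\mathbf m_i\Vert_\infty\leq1/(64N)$. Each coordinate $Z$ of the change in $\sum_i\mathbf m_i$ during the passes satisfies
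$$\mathbb E[e^{xZ}\,|\,\text{past}]\leq\exp\Big(\frac{x^2}2\cdot\frac{4(|\mathcal U|+|\mathcal V|)}{\gamma T}\Big),\quad\forall x\in\mathbb R.$$
\end{lemma}
\begin{proof}
Fix $i\in\mathcal V$, and let $S=S_i(\mathcal U)$ and $\rho=S/(1+S)\in[\frac12,1)$. Then $\hat g_i\sim\CN(0,1+S)$ and $\hat g_i'|\hat g_i\sim\CN(\rho\hat g_i,1+\rho)$. If $|\hat g_i|^2<\gamma$, then $\xi_i=0$. Otherwise, $\xi_i=\re(\hat g_i'/\hat g_i)$ is conditionally Gaussian with mean $\rho$ and variance $(1+\rho)/(2|\hat g_i|^2)\leq1$. So $\xi_i$ is sub-Gaussian with an absolute constant, and
$$\mathbb E\xi_i=\rho e^{-\gamma/(1+S)}\in[\tfrac16,1].$$
Its average $\bar\xi_i$ over the $T_c\geq C\ell$ independent frames of a pass thus satisfies $|1-\bar\xi_i|\leq\frac78$ w.h.p. If $\Vert\mathbf m_i\Vert_\infty\leq(7/8)^c$ before pass $c$, there is no clipping, and the pass multiplies $\mathbf m_i$ by $1-\bar\xi_i$. The first claim follows by induction.

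For the second claim, condition on the earlier frames, the current fading and the first pilots. Each coordinate of \eqref{ledger} is then a centered Gaussian of variance at most $(|\mathcal U|+|\mathcal V|)/(2\gamma)$. It enters $Z$ with weight $(7/8)^c/T_c$. The squared weights sum to $\sum_c(7/8)^{2c}/T_c\leq8/T$. The claim follows by taking conditional expectations frame by frame.
\end{proof}

\begin{lemma}
\label{Lthin}
If a thinning round with parameter $n$ starts with at most $n$ holders, then w.h.p.\ it ends with at most $7n/8$.
\end{lemma}
\begin{proof}
We may assume that there are more than $7n/8$ holders. Let $\Delta=n/(8\alpha)=8\gamma$, which is at least a large multiple of $\ell$. Consider the holders with fewer than $\Delta$ neighboring holders in $\mathcal G$. Greedy selection finds an independent set containing at least a fraction $1/(\Delta+1)$ of them, so there are at most $\alpha(\Delta+1)\leq n/4$. Hence at least $5n/8$ holders have $\Delta$ or more neighboring holders.

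By Hoeffding's inequality, w.h.p.\ each of these has at least $\Delta/4=2\gamma$ neighbors in $\mathcal U$, and at least $n/8$ of them lie outside $\mathcal U$. The latter have $S_i(\mathcal U)\geq2\gamma$, so they pass the test and retire.
\end{proof}

To analyze merging, we compare floods with a deterministic process. Let $\Phi_a(\mathcal U)=\mathcal U\cup\{i:S_i(\mathcal U)\geq\theta_a\}$. Write $u\to_av$ if $v$ belongs to the $ar$-fold iterate of $\Phi_a$ on $\{u\}$. The map $\Phi_a$ is monotone in $\mathcal U$ and in $a$, so $\to_a$ grows with $a$. Since $\theta_a\leq1$, $\Phi_a(\mathcal U)$ contains all $\mathcal G$-neighbors of $\mathcal U$. Call two nodes \emph{close} if their distance in $\mathcal G$ is at most $r$. For close $u$ and $v$, we obtain
\begin{align}
\label{close}
u\to_1v,\qquad\text{and}\qquad w\to_au\ \Rightarrow\ w\to_{a+1}v.
\end{align}

\begin{lemma}
\label{Lbc}
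In a level-$a$ broadcast, w.h.p.\ only sent messages are accepted, and $v$ accepts a message of $u$ if $u\to_av$ and only if $u\to_{a+1}v$. The broadcast takes $\mathcal O(nr\ell^{11})$ frames.
\end{lemma}
\begin{proof}
We have $(1-\frac1{2A})\theta_a\geq\theta_{a+1}$. By Lemma~\ref{Ltest}, each step of a level-$a$ flood therefore takes $\mathcal U$ to a set between $\Phi_a(\mathcal U)$ and $\Phi_{a+1}(\mathcal U)$. By monotonicity, every flood in which $u$ is a source reaches $v$ if $u\to_av$.

For a fixed string $\omega$ and index $q$, the probability that $\phi_q(\omega)$ equals the hash of a sent message other than $\omega$ is at most $\frac12$. With probability at least $1-2^{W-Q}$, every string thus has an index without such a collision. If $\omega$ was not sent, the corresponding flood has no source and reaches nobody. If $\omega$ was sent by $u$, that flood has $u$ as its only source, and it reaches $v$ only if $u\to_{a+1}v$.

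There are $2nQ$ floods, each of at most $Ar$ tests of $\mathcal O(A^2\ell)$ frames, and $A=\mathcal O(\ell^3)$. Announcing the hash functions takes $\mathcal O(D\ell^3)$ frames, which is of lower order since $nr\geq16\alpha$.
\end{proof}

\begin{lemma}
\label{Lmerge}
Starting from $\mathcal O(\alpha\ell)$ holders, w.h.p.\ merging preserves the total modulo one and ends with a single holder. It takes $\mathcal O(\alpha\ell^{14})$ frames.
\end{lemma}
\begin{proof}
By Lemma~\ref{Lbc}, if $v$ hears $u$ in iteration $t$, then $u\to_{a_t+1}v$. This has two consequences. All messages of $u$ at levels $a_t+1$ and $A-1$ reach $v$, so priorities, acknowledgments and transfers are delivered, and the total is preserved. Also, since $a_t+1\leq a_{t-1}$, $v$ heard $u$ in iteration $t-1$ too, if $t>1$.

\emph{Step 1: the search ends.} Let $X_t(v)$ be the set of searching holders that $v$ hears in iteration $t$ and that share its label. Given who hears whom, the pivot $p$ of $v$ is uniform on $X_t(v)$. Let
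$$Y_t(v)=\{w\in X_t(v):w\text{ hears }p,\ p\text{ does not hear }w\}.$$
Both sets are taken to be empty if $v$ stopped before iteration $t$. Each unordered pair in $X_t(v)$ satisfies the displayed condition in at most one order, so $\mathbb E|Y_t(v)|\leq\frac12\mathbb E|X_t(v)|$.

If $w\in X_{t+1}(v)$, then in iteration $t$ it had the same pivot $p$ as $v$, and hence the same label. It was not acknowledged, and it was heard by $v$. Thus $X_{t+1}(v)\subseteq Y_t(v)$. If $v$ is still searching after iteration $\tau$, then $v\in Y_\tau(v)$. This has probability at most $N2^{-\tau}\leq\frac14$.

\emph{Step 2: close holders agree on their pivot.} Let $u\neq v$ be close holders that enter iteration $t$ searching, with the same label. Let $I_a$ be the set of searching holders $w$ with that label and $w\to_av$. These sets are determined before $a_t$ is drawn, they increase with $a$, and they contain $v$. By Lemma~\ref{Lbc} and \eqref{close}, both $X_t(u)$ and $X_t(v)$ contain $I_{a_t-1}$ and are contained in $I_{a_t+2}$. The pivots coincide if the highest priority in $I_{a_t+2}$ falls in $I_{a_t-1}$. Given $a_t$, they therefore differ with probability at most
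$$1-\frac{|I_{a_t-1}|}{|I_{a_t+2}|}\leq\ln\frac{|I_{a_t+2}|}{|I_{a_t-1}|}.$$
The $J$ possible values of $a_t$ are spaced by $3$, so the average telescopes to at most $(\ln N)/J$. Over $\tau$ iterations, $u$ and $v$ ever choose different pivots, while both are searching, with probability at most $\frac14$.

By Steps 1 and 2, with probability at least $\frac12$ there is a first iteration in which one of them, say $v$, stops, and in that iteration they have the same pivot $p$. If $p\neq v$, then $v$ has a partner. If $p=v$, then $u$ has the partner $v$, because $v$ hears $u$ by \eqref{close}. A holder with a partner retires with probability $\frac14$. So at least one of $u,v$ retires with probability at least $\frac18$.

\emph{Step 3: there are many close pairs.} Take a maximal collection of disjoint pairs of close holders. The unpaired holders are at mutual distance greater than $r$. Suppose that there are at least two. From each, follow a shortest path toward another one, and mark the nodes at distances $0,2,\dots,r/2-2$. The marked nodes are distinct and pairwise non-adjacent, and there are $r/4$ per holder. Hence at most $\max\{1,4\alpha/r\}\leq\max\{1,n/4\}$ holders are unpaired.

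While there are more than $n/2$ holders, there are thus at least $n/8$ pairs, and a merging step retires at least $n/64$ holders in expectation. It retires at most $n$, so with probability at least $\frac1{128}$ it retires at least $n/128$. After $C\ell$ steps, w.h.p.\ at most $n/2$ holders remain. The last holder never retires.

Finally, a merging step uses $\mathcal O(\ell)$ broadcasts, so each value of $n$ costs $\mathcal O(nr\ell^{13})$ frames. We have $nr\leq16\alpha+4n$, and $n$ runs over the powers of two up to $\mathcal O(\alpha\ell)$. The total is $\mathcal O(\alpha\ell^{14})$, which also covers the leader election and the final announcement.
\end{proof}

\begin{lemma}
\label{Lhide}
Let $\mathbf b$ be uniform on $\{0,1\}^n$. Let a record be generated in finitely many steps, where the conditional law $q_t$ of step $t$ depends on $\mathbf b$ only through signals $\mathbf x_{j,t}$, each a function of $b_j$ and the past record. Let $q_t^{-j}$ be this law with $\mathbf x_{j,t}$ set to zero. Let $c_{j,t}\geq0$ be functions of $\mathbf b$ and the past record such that $\KL(q_t\Vert q_t^{-j})\leq c_{j,t}$ whenever $c_{j,t}\leq1$. If $\mathbb E\sum_{j,t}c_{j,t}\leq n/100$, then two inputs differing in one bit give records at total variation below $\frac13$.
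\end{lemma}
\begin{proof}
Fix $\mathbf b$ and $j$. Let $P$ be the law of the record, and let $P^{-j}$ be the law obtained by using $q_t^{-j}$ at every step. Let $\tilde P$ use $q_t^{-j}$ when $c_{j,t}\leq1$, and $q_t$ otherwise. Put $\bar c=\mathbb E_P\sum_tc_{j,t}$.

By the chain rule, $\KL(P\Vert\tilde P)\leq\bar c$, so Pinsker's inequality gives $\TV(P,\tilde P)\leq\sqrt{\bar c/2}$. The laws $\tilde P$ and $P^{-j}$ can be coupled to agree until some $c_{j,t}$ exceeds $1$. This event has probability at most $\bar c$ under $P$, and hence at most $\bar c+\sqrt{\bar c/2}$ under $\tilde P$. Therefore
$$\TV(P,P^{-j})\leq\bar c+\sqrt{2\bar c}.$$
The mean of $\bar c$ over uniform $\mathbf b$ and $j$ is at most $0.01$, and $P^{-j}$ does not depend on $b_j$. By the triangle and Jensen inequalities, flipping $b_j$ changes the law of the record by at most $2(0.01+\sqrt{0.02})<\frac13$ on average, and hence for some $\mathbf b$ and $j$.
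\end{proof}

\end{document}
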